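\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dF}{\delta_{\mathrm{F}}}
\newcommand{\dD}{\delta_{\mathrm{D}}}
\newcommand{\GLR}{\mathrm{GLR}}
\newcommand{\GSR}{\mathrm{GSR}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\allowdisplaybreaks

\title{Martingale-Free Analysis of Sequential Change Detectors for Piecewise Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The false alarm and latency guarantees of Huang and Veeravalli for the generalized likelihood ratio and generalized Shiryaev--Roberts tests are given short proofs, with the original thresholds, hypotheses, and constants. The only probabilistic tools are the Chernoff bound and the union bound. For the main theorem, where the pre- and post-change distributions are both unknown, each log-likelihood ratio is the square of a sub-Gaussian variable, and both guarantees are read off from the tail of that variable. The companion theorem, where the pre-change mean is known, needs one further step, in which a window length is rounded at the first alarm. No martingale, maximal inequality, or peeling argument is used. A tighter latency bound is obtained as a by-product.
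\end{abstract}

\section{Introduction}
\label{sec:intro}

Quickest change detection (QCD) concerns stopping rules that react promptly when the law of a data stream changes, and that rarely stop otherwise. General accounts of the subject can be found in \cite{poor,xie}.

Algorithms for piecewise stationary (PS) bandits use such rules to decide when to restart. Their regret depends on the probability of a false alarm and on the \emph{latency}, a high-probability bound on the detection delay \cite{besson,dab}. Huang and Veeravalli \cite{hv} bounded both quantities for a generalized likelihood ratio (GLR) test and a generalized Shiryaev--Roberts (GSR) test on sub-Gaussian data. Their main result \cite[Theorem~2]{hv}, restated in \cite[Theorem~3]{hvlong}, allows the pre- and post-change distributions to be unknown. Its proof bounds the GLR statistic by two one-sample deviations. Each deviation is controlled uniformly in time by a mixture martingale of Kaufmann and Koolen \cite{kk}, whose construction is imported, together with Ville's inequality. The delay is then handled by a second concentration inequality, for the difference of two empirical means \cite[Lemma~10]{besson}.

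We show that the second inequality, which is a one-line Chernoff bound, proves the whole theorem. Splitting the statistic in two is what creates the need for a martingale. Each part receives half of the threshold, and so has a tail bound of about $n^{-15/8}$ at time $n$, which cannot be summed over all times and split points. The unsplit statistic has a tail bound of $n^{-15/4}$, which can. We also remove the martingale from the companion result \cite[Theorem~1]{hv}. There the threshold really is about half as large, but at the first alarm it is enough to examine $20\sqrt{n}$ window lengths.

Direct concentration of the difference of means is a standard idea, and we do not claim it. Maillard \cite{maillard} carries it out with the Laplace mixture method. The arguments closest to ours are those of Yu \emph{et al.}\ \cite[Theorem~1]{yu}, who combine union bounds with peeling, and Moen \cite[Theorem~1]{moen}, who takes a union bound over time and a geometric grid of split points. Those two theorems use other thresholds, have a single error level, and leave the constant in the delay unspecified, so they do not give the results of \cite{hv}. Our proof of the main theorem follows their pattern with neither peeling nor a grid, and recovers the exact statement for both tests. The recent work of Saha and Ramdas \cite{saha} treats the same model with different detectors, built from mixture supermartingales. Our rounding step adapts the sparse families of intervals used for scan statistics \cite{sharpnack,walther}, and absorbs the remainder as in the usual net argument for operator norms \cite[Section~4.4]{vershynin}. None of these works is needed to check our proofs.

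Section~\ref{sec:form} fixes the model and derives the Chernoff bound. Sections~\ref{sec:post} and~\ref{sec:prepost} state the companion theorem and the main theorem, the latter with a sharper corollary. Section~\ref{sec:num} evaluates the latency bounds, and Section~\ref{sec:conc} concludes. The theorems are proved in two appendices, which can be read independently.

\section{Problem Formulation}
\label{sec:form}

The observations $X_1,X_2,\dots$ are independent and $\sigma^2$-sub-Gaussian, meaning that
\begin{equation}
\E\, e^{\theta(X_n-\E X_n)}\le e^{\sigma^2\theta^2/2},\quad \theta\in\mathbb{R}.
\end{equation}
Their mean is $\mu_0$ for $n<\nu$ and $\mu_1$ for $n\ge\nu$, and $\Delta\coloneqq|\mu_0-\mu_1|>0$. We write $\Pr_\nu$ and $\E_\nu$ when the change-point is $\nu$, and $\Pr_\infty$ when there is no change. The first $m$ observations are known to precede the change. Given a horizon $T\in\mathbb{N}$ and levels $\dF,\dD\in(0,1)$, a stopping time $\tau$ is required to satisfy
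\begin{align}
\Pr_\infty(\tau\le T)&\le\dF, \label{eq:FA}\\
\Pr_\nu(\tau\ge\nu+d)&\le\dD,\quad\forall\,\nu\in\{m+1,\dots,T-d\}. \label{eq:LD}
\end{align}
Its latency is the least $d\in\mathbb{N}$ for which \eqref{eq:LD} holds. Throughout, $f_\mu$ is the $\mathcal{N}(\mu,\sigma^2)$ density and $\hat\mu_{k:n}$ is the average of $X_k,\dots,X_n$.

Call a finite sum $Z=c+\sum_i a_iX_i$ with deterministic coefficients \emph{normalized} if $\sum_i a_i^2=1/(2\sigma^2)$. By independence, such a sum obeys
\begin{equation}\label{eq:mgf}
\E\, e^{\theta(Z-\E Z)}\le e^{\theta^2/4},\quad\theta\in\mathbb{R}.
\end{equation}
For $u>0$, Markov's inequality with $\theta=\pm2\sqrt u$ shows that each of the two events $\pm(Z-\E Z)\ge\sqrt u$ has probability at most $e^{-u}$. Hence, for $b,u>0$,
\begin{align}
\E Z=0&\ \Longrightarrow\ \Pr(Z^2\ge b)\le 2e^{-b}, \label{eq:null}\\
|\E Z|\ge\sqrt b+\sqrt u&\ \Longrightarrow\ \Pr(Z^2<b)\le e^{-u}. \label{eq:alt}
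\end{align}
Only one tail enters \eqref{eq:alt}, because $Z^2<b$ forces $Z$ to deviate from its mean by at least $\sqrt u$ in the direction of zero.

\section{Change Detectors with Unknown Post-Change Distribution}
\label{sec:post}

Suppose first that $\mu_0$ is known, and take $m=0$. For $1\le k\le n$, let
\begin{equation}
L_{k,n}\coloneqq\log\frac{\sup_{\mu\in\mathbb{R}}\prod_{i=k}^n f_\mu(X_i)}{\prod_{i=k}^n f_{\mu_0}(X_i)}.
\end{equation}
The GLR statistic is $G_n\coloneqq\max_{1\le k\le n}L_{k,n}$, and the GSR statistic is $W_n\coloneqq\sum_{k=1}^n e^{L_{k,n}}$. The tests of \cite{hv} stop at
\begin{align}
\tau_{\GLR}&\coloneqq\inf\{n:G_n\ge\beta_{\GLR}(n,\dF)\},\\
\tau_{\GSR}&\coloneqq\inf\{n:\log W_n\ge\beta_{\GSR}(n,\dF)\},
\end{align}
with the positive, increasing thresholds
\begin{align}
\beta_{\GLR}(n,\dF)&\coloneqq3\log(1+\log n)\nonumber\\
&\quad+\frac54\log\frac{3n^{3/2}}{\dF}+\frac{11}{2},\label{eq:beta1}\\
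\beta_{\GSR}(n,\dF)&\coloneqq\beta_{\GLR}(n,\dF)+\log n.
\end{align}
The next statement is \cite[Theorem~1]{hv}. We prove it in Appendix~\ref{app:post}.

\begin{theorem}[Known pre-change mean]\label{thm:post}
Let $(\tau,\beta)$ be $(\tau_{\GLR},\beta_{\GLR})$ or $(\tau_{\GSR},\beta_{\GSR})$. Then \eqref{eq:FA} and \eqref{eq:LD} hold with $m=0$ and
\begin{equation}\label{eq:d1}
d=\left\lceil\frac{2\sigma^2}{\Delta^2}\left(\sqrt{\beta(T,\dF)}+\sqrt{\log(2/\dD)}\right)^2\right\rceil.
\end{equation}
\end{theorem}

\section{Change Detectors with Unknown Pre- and Post-Change Distributions}
\label{sec:prepost}

Now let both means be unknown. For $1\le k\le n$, let
\begin{equation}
\tilde L_{k,n}\coloneqq\log\frac{\sup\limits_{\mu',\mu''\in\mathbb{R}}\ \prod\limits_{i=1}^k f_{\mu'}(X_i)\prod\limits_{i=k+1}^n f_{\mu''}(X_i)}{\sup_{\mu\in\mathbb{R}}\prod_{i=1}^n f_\mu(X_i)},
\end{equation}
and put $\tilde G_n\coloneqq\max_{1\le k\le n}\tilde L_{k,n}$ and $\tilde W_n\coloneqq\sum_{k=1}^n e^{\tilde L_{k,n}}$. The tests of \cite{hv} for this setting stop at
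\begin{align}
\tilde\tau_{\GLR}&\coloneqq\inf\{n:\tilde G_n\ge\tilde\beta_{\GLR}(n,\dF)\},\\
\tilde\tau_{\GSR}&\coloneqq\inf\{n:\log\tilde W_n\ge\tilde\beta_{\GSR}(n,\dF)\},
\end{align}
with the positive, increasing thresholds
\begin{align}
\tilde\beta_{\GLR}(n,\dF)&\coloneqq6\log(1+\log n)\nonumber\\
&\quad+\frac52\log\frac{4n^{3/2}}{\dF}+11,\label{eq:beta2}\\
\tilde\beta_{\GSR}(n,\dF)&\coloneqq\tilde\beta_{\GLR}(n,\dF)+\log n.
\end{align}
We can now state the main result, \cite[Theorem~2]{hv}, which we prove in Appendix~\ref{app:prepost}.

\begin{theorem}[Unknown pre- and post-change means]\label{thm:prepost}
Let $(\tau,\beta)$ be $(\tilde\tau_{\GLR},\tilde\beta_{\GLR})$ or $(\tilde\tau_{\GSR},\tilde\beta_{\GSR})$, and write $b\coloneqq\beta(T,\dF)$. If $m\ge8\sigma^2b/\Delta^2$, then \eqref{eq:FA} and \eqref{eq:LD} hold with
\begin{equation}\label{eq:d2}
d=\left\lceil\max\left\{\frac{8\sigma^2mb}{\Delta^2m-8\sigma^2b},\ \frac{\dF^{2/3}}{2^{16/15}\dD^{4/15}}-m\right\}\right\rceil.
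\end{equation}
\end{theorem}

When $m=8\sigma^2b/\Delta^2$, we read $d=\infty$, and \eqref{eq:LD} is vacuous.

Whether \eqref{eq:d2} can be tightened is asked in both \cite{hv} and \cite{hvlong}. The same proof shows that it can.

\begin{corollary}\label{cor:tight}
With $\tau$ and $b$ as in Theorem~\ref{thm:prepost}, let
\begin{equation}
h\coloneqq\frac{2\sigma^2}{\Delta^2}\left(\sqrt b+\sqrt{\log(1/\dD)}\right)^2.
\end{equation}
If $m>h$, then \eqref{eq:FA} and \eqref{eq:LD} hold with $d=\lceil mh/(m-h)\rceil$.
\end{corollary}

\begin{proof}
The bounds \eqref{eq:FA2} and \eqref{eq:late} in Appendix~\ref{app:prepost} are valid for all $m,d\ge1$, and the first gives \eqref{eq:FA}. Here $1/m+1/d\le1/h$, so the variable $Z$ in \eqref{eq:late} has $|\E_\nu Z|\ge\sqrt b+\sqrt{\log(1/\dD)}$. Now \eqref{eq:alt} gives \eqref{eq:LD}.
\end{proof}

In particular, $m=\lceil2h\rceil$ yields a latency of at most
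\[
\lceil2h\rceil=\mathcal{O}\big(\log T+\log(1/\dF)+\log(1/\dD)\big).
\]
This is the growth rate needed for PS bandits. It is obtained in \cite[Corollary~1]{hv} under the additional condition $\dF\le\dD$.

\section{Numerical Results}
\label{sec:num}

We evaluate the two latency bounds for the GLR test at parameters used in the experiments of \cite{hv}, namely $\sigma=\Delta=1$, $\dF=\dD=0.01$, and $m=T-1000$. For $T=10^4$, Theorem~\ref{thm:prepost} gives $638$ and Corollary~\ref{cor:tight} gives $239$. For $T=10^5$, the values are $680$ and $258$. The ratio of the two bounds tends to $4$ as $T\to\infty$, since $h\sim2\sigma^2b/\Delta^2$ and $b/m\to0$.

\section{Conclusions}
\label{sec:conc}

We derived both theorems of \cite{hv} from the Chernoff bound and the union bound, and tightened the latency bound of the main one. Independence was used only to obtain \eqref{eq:mgf}. The results therefore also hold for dependent observations that satisfy \eqref{eq:mgf}, such as jointly Gaussian ones whose covariance matrices have eigenvalues at most $\sigma^2$. We have not shown that the bound in Corollary~\ref{cor:tight} is the best possible.

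\begin{thebibliography}{99}
\footnotesize

\bibitem{poor} H.~V. Poor and O.~Hadjiliadis, \emph{Quickest Detection}. Cambridge University Press, 2009.

\bibitem{xie} L.~Xie, S.~Zou, Y.~Xie, and V.~V. Veeravalli, ``Sequential (quickest) change detection: Classical results and new directions,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~2, pp.~494--514, 2021.

\bibitem{besson} L.~Besson, E.~Kaufmann, O.-A. Maillard, and J.~Seznec, ``Efficient change-point detection for tackling piecewise-stationary bandits,'' \emph{J. Mach. Learn. Res.}, vol.~23, no.~77, pp.~1--40, 2022.

\bibitem{dab} Y.-H. Huang, A.~Gerogiannis, S.~Bose, and V.~V. Veeravalli, ``Detection augmented bandit procedures for piecewise stationary MABs: A modular approach,'' arXiv:2501.01291, 2025.

\bibitem{hv} Y.-H. Huang and V.~V. Veeravalli, ``Sequential change detection for learning in piecewise stationary bandit environments,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2025, arXiv:2501.10974.

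\bibitem{hvlong} Y.-H. Huang and V.~V. Veeravalli, ``Finite-horizon quickest change detection balancing latency with false alarm probability,'' arXiv:2511.12803, 2025.

\bibitem{kk} E.~Kaufmann and W.~M. Koolen, ``Mixture martingales revisited with applications to sequential tests and confidence intervals,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.

\bibitem{maillard} O.-A. Maillard, ``Sequential change-point detection: Laplace concentration of scan statistics and non-asymptotic delay bounds,'' in \emph{Proc. Algorithmic Learning Theory}, PMLR vol.~98, pp.~610--632, 2019.

\bibitem{yu} Y.~Yu, O.~H. Madrid Padilla, D.~Wang, and A.~Rinaldo, ``A note on online change point detection,'' arXiv:2006.03283, 2020.

\bibitem{moen} P.~A.~J. Moen, ``A grid-based methodology for fast online changepoint detection,'' arXiv:2504.09573, 2025.

\bibitem{saha} A.~Saha and A.~Ramdas, ``Non-partitioned e-detectors for nonparametric sequential change detection,'' arXiv:2607.28322, 2026.

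\bibitem{sharpnack} J.~Sharpnack and E.~Arias-Castro, ``Exact asymptotics for the scan statistic and fast alternatives,'' arXiv:1409.7127, 2014.

\bibitem{walther} G.~Walther and A.~Perry, ``Calibrating the scan statistic: Finite sample performance vs.\ asymptotics,'' arXiv:2008.06136, 2020.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:post}}
\label{app:post}

We write each log-likelihood ratio as a square, and then bound the false alarm and late detection probabilities in turn. For a window of length $r\le n$ ending at time $n$, the substitution $\mu=\mu_0+\theta$ gives
\begin{equation}
L_{n-r+1,n}=\sup_{\theta\in\mathbb{R}}\frac{2\theta\sum_{i=n-r+1}^n(X_i-\mu_0)-r\theta^2}{2\sigma^2}=Y_{r,n}^2,
\qquad
Y_{r,n}\coloneqq\frac{\sum_{i=n-r+1}^n(X_i-\mu_0)}{\sqrt{2\sigma^2r}}.
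\end{equation}
Each $Y_{r,n}$ is normalized, and has mean zero under $\Pr_\infty$. Note also that $G_n\le\log W_n\le G_n+\log n$.

\emph{False alarm.} The last inequality gives $\tau_{\GSR}\ge\tau_{\GLR}$, so it suffices to treat the GLR test. Put $b_n\coloneqq\beta_{\GLR}(n,\dF)$. Suppose that $\tau_{\GLR}=n$, and choose $r\le n$ with $|Y_{r,n}|\ge\sqrt{b_n}$. Round $r$ down to
\[
s\coloneqq\lceil j^2/400\rceil,\qquad\text{where } j\coloneqq\lfloor20\sqrt r\rfloor\le20\sqrt n.
\]
Then $1\le s\le r$ and, since $r-s$ is a nonnegative integer,
\begin{equation}\label{eq:round}
\sqrt{r-s}\le r-s\le\left(\sqrt r-\frac j{20}\right)\left(\sqrt r+\frac j{20}\right)\le\frac{\sqrt r}{10}.
\end{equation}
If $s<r$, the discarded observations form a window ending at time $n-s$, when the test did not stop. Thus $|Y_{r-s,n-s}|<\sqrt{b_{n-s}}\le\sqrt{b_n}$, and \eqref{eq:round} gives
\begin{equation}
\sqrt s\,|Y_{s,n}|=\left|\sqrt r\,Y_{r,n}-\sqrt{r-s}\,Y_{r-s,n-s}\right|\ge\frac9{10}\sqrt{rb_n}.
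\end{equation}
Hence $Y_{s,n}^2\ge\frac45b_n$, which is also true if $s=r$. The length $s$ lies in a deterministic set with at most $20\sqrt n$ elements, so
\begin{equation}
\Pr_\infty(\tau_{\GLR}\le T)
\overset{(a)}{\le}\sum_{n=1}^T40\sqrt n\,e^{-4b_n/5}
\overset{(b)}{\le}\frac{\dF}{6}\sum_{n=1}^\infty\frac1{n(1+\log n)^2}
\overset{(c)}{\le}\frac{\dF}{3},
\end{equation}
where step $(a)$ combines the union bound with \eqref{eq:null}, step $(b)$ uses \eqref{eq:beta1} and $e^{22/5}>80$, and step $(c)$ bounds the series by $1+\int_1^\infty x^{-1}(1+\log x)^{-2}\,\mathrm{d}x=2$.

\emph{Late detection.} Let $1\le\nu\le T-d$ and $n\coloneqq\nu+d-1$. For either test, $\tau>n$ implies $Y_{d,n}^2\le G_n<\beta(n,\dF)\le\beta(T,\dF)$. By \eqref{eq:d1},
\begin{equation}
|\E_\nu Y_{d,n}|=\Delta\sqrt{\frac d{2\sigma^2}}\ge\sqrt{\beta(T,\dF)}+\sqrt{\log(2/\dD)},
\end{equation}
so \eqref{eq:alt} gives $\Pr_\nu(\tau\ge\nu+d)\le\dD/2$. \hfill$\square$

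\section{Proof of Theorem~\ref{thm:prepost}}
\label{app:prepost}

We have $\tilde L_{n,n}=0$. For $1\le k<n$, apply the identity $\sum_{i=1}^k(X_i-\mu)^2=\sum_{i=1}^k(X_i-\hat\mu_{1:k})^2+k(\hat\mu_{1:k}-\mu)^2$ and its analogue for $X_{k+1},\dots,X_n$. The residual sums of squares cancel from the likelihood ratio, leaving
\begin{equation}
\tilde L_{k,n}=\min_{\mu\in\mathbb{R}}\frac{k(\hat\mu_{1:k}-\mu)^2+(n-k)(\hat\mu_{k+1:n}-\mu)^2}{2\sigma^2}=Z_{k,n}^2,
\qquad
Z_{k,n}\coloneqq\frac{\hat\mu_{k+1:n}-\hat\mu_{1:k}}{\sqrt{2\sigma^2\left(\frac1k+\frac1{n-k}\right)}}.
\end{equation}
Each $Z_{k,n}$ is normalized, and has mean zero under $\Pr_\infty$.

\emph{False alarm.} Since $\log\tilde W_n\le\tilde G_n+\log n$, either test can stop at time $n$ only if $\tilde G_n\ge\tilde\beta_{\GLR}(n,\dF)$. Therefore
\begin{equation}\label{eq:FA2}
\Pr_\infty(\tau\le T)
\overset{(a)}{\le}\sum_{n=2}^T\sum_{k=1}^{n-1}2e^{-\tilde\beta_{\GLR}(n,\dF)}
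\overset{(b)}{\le}\sum_{n=2}^\infty2n\cdot\frac{\dF^{5/2}}{32\,n^{15/4}}
\le\frac{\dF}{16}\sum_{n=2}^\infty\frac1{n^2}\le\dF,
\end{equation}
where step $(a)$ combines the union bound with \eqref{eq:null}, and step $(b)$ keeps only the middle term of \eqref{eq:beta2}.

\emph{Late detection.} Let $m+1\le\nu\le T-d$, and put $n\coloneqq\nu+d-1$ and $Z\coloneqq Z_{\nu-1,n}$. Since $Z^2\le\tilde G_n\le\log\tilde W_n$, for either test $\tau>n$ implies $Z^2<\beta(n,\dF)\le b$. Thus
\begin{equation}\label{eq:late}
\Pr_\nu(\tau\ge\nu+d)\le\Pr_\nu(Z^2<b),
\qquad
(\E_\nu Z)^2=\frac{\Delta^2}{2\sigma^2\left(\frac1{\nu-1}+\frac1d\right)}\ge\frac{\Delta^2}{2\sigma^2\left(\frac1m+\frac1d\right)}.
\end{equation}
The first entry of the maximum in \eqref{eq:d2} ensures that $\frac1m+\frac1d\le\frac{\Delta^2}{8\sigma^2b}$, and so $|\E_\nu Z|\ge2\sqrt b$. The second ensures that $T^{15/4}\ge(m+d)^{15/4}\ge\dF^{5/2}/(16\dD)$. Applying \eqref{eq:alt} with $u=b$, and again keeping only the middle term of \eqref{eq:beta2}, we conclude that
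\begin{equation}
\Pr_\nu(\tau\ge\nu+d)\le e^{-b}\le\frac{\dF^{5/2}}{32\,T^{15/4}}\le\dD.
\end{equation}
This proves the theorem for both tests. \hfill$\square$

\end{document}
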